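\documentclass[a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}
\title{Dimension-Free Gradient Bounds for FBSDEs with Additive Noise and Their Application to Quadratic BSDE Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Lyons and Qian (2010) solved Markovian FBSDEs with additive noise, and through them BSDE systems with the quadratic driver $zf+h$, by patching local solutions. The patching rests on a classical gradient bound which depends on the number of equations and on the dimension of the noise. We remove both dependences, and also the Euclidean structure of the target space. If a Lipschitz solution of $\partial_tu+\frac12\Delta u+\nabla u\,b=0$ on $[0,T]\times\R^d$ takes values in the unit ball of any separable Banach space, and $|b|\le K|\nabla u|$ in the operator norm with $K\ge2$, then $|\nabla u|\le e^{CK^4}(T-t)^{-1/2}$ with $C$ absolute. For Hilbert spaces and the Hilbert--Schmidt norm the constant is $e^{CK^2\log K}$. Among dimension-free bounds both exponents are optimal up to powers of $\log K$, the second already for two equations. For Lipschitz coefficients and bounded Lipschitz terminal data we deduce global solvability with dimension-free bounds in separable Hilbert spaces and, when $h$ does not grow in $z$, in every separable Banach space.
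\end{abstract}

\section{Introduction}

Since the work of Pardoux and Peng \cite{PP}, backward stochastic differential equations (BSDEs) have served as the probabilistic form of nonlinear parabolic equations. When the backward equation feeds back into a forward one, the resulting FBSDE can in general be solved by contraction only over a short time. To go further one needs a bound on the gradient of the function which expresses the backward component in terms of the forward one; see Ma, Protter and Yong \cite{MPY} and Delarue \cite{D02}.

Liang, Lyons and Qian \cite{LLQ} follow this route for the FBSDE
\begin{equation}\label{FBSDE}
\left\{\begin{array}{ll}
dX_t=f(t,X_t,Y_t,Z_t)dt+dB_t,& X_0=x\in\R^d,\\[0.1cm]
dY_t=-h(t,X_t,Y_t,Z_t)dt+Z_tdB_t,& Y_T=\phi(X_T),
\end{array}\right.
\end{equation}
with $Y$ in $\R^n$ and with $f,h$ independent of $x$. By Girsanov's transformation they then solve the quadratic system
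\begin{equation}\label{BSDE}
dY_t=-\big(Z_tf(t,W_t,Y_t,Z_t)+h(t,W_t,Y_t,Z_t)\big)dt+Z_tdW_t,\qquad Y_T=\phi(W_T).
\end{equation}
Both equations correspond to
\begin{equation}\label{PDE}
\partial_tu+\tfrac12\Delta u+\nabla u\,f(t,x,u,\nabla u)+h(t,x,u,\nabla u)=0,\qquad u(T,\cdot)=\phi.
\end{equation}
Their method is constructive, and is proposed with numerical use in mind. It iterates a functional differential equation on intervals of length $(8C_1(1+C_4))^{-2}\wedge1$, where $C_1$ is the Lipschitz constant of the coefficients and $C_4$ bounds $\nabla u$. The constant $C_4$ is taken from Delarue \cite{D03} and depends on $n$ and $d$. We ask whether this dependence is real.

The gradient bound goes back to Ladyzhenskaya, Solonnikov and Ural'ceva \cite[Chapter VII]{LSU}. Its proofs combine an energy estimate, which uses the Euclidean structure of $\R^n$, with H\"older estimates of De Giorgi or Krylov--Safonov type, whose constants depend on $d$. Wider classes of Markovian systems have since been solved in fixed finite dimensions by Cheridito and Nam \cite{CN}, Xing and \v{Z}itkovi\'c \cite{XZ} and Jackson \cite{J}. The arguments known to us which avoid this regularity theory need a drift bounded in $z$, a scalar equation \cite{PW,PoP}, a reduction to scalar equations, or a smallness condition \cite{T,HR}. Path-dependent terminal data, for which Wang \cite{Wang} recently obtained existence and non-uniqueness results, are not considered here.

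Throughout, $E$ is a separable real Banach space and $\R^d$ is Euclidean. For a linear map $z:\R^d\to E$ we write $\|z\|$ for the operator norm. We treat two cases together:
\begin{itemize}
\item[(B)] $E$ is arbitrary, $|z|=\|z\|$, and $\gamma(K)=K^4$;
\item[(H)] $E$ is a Hilbert space, $|z|$ is the Hilbert--Schmidt norm, and $\gamma(K)=K^2\log K$.
\end{itemize}
The setting of \cite{LLQ} is (H) with $E=\R^n$. The letters $C$ and $c$ denote positive absolute constants, and $P_s$ is the semigroup generated by $\frac12\Delta$.

\begin{definition}
Let $b$ and $g$ be bounded Borel functions on $[0,T]\times\R^d$, with values in $\R^d$ and $E$ respectively. A solution to
\begin{equation}\label{lin}
\partial_tu+\tfrac12\Delta u+\nabla u\,b+g=0
\end{equation}
is a bounded Borel function $u:[0,T]\times\R^d\to E$ such that $u(t,\cdot)$ is $C^1$ for $t<T$, $\nabla u$ is bounded, and
\begin{equation}\label{Duh}
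u(t)=P_{r-t}u(r)+\int_t^rP_{q-t}(\nabla u\,b+g)(q)\,dq,\qquad 0\le t<r\le T.
\end{equation}
Solutions to (\ref{PDE}) are understood in the same sense.
\end{definition}

Our main result is the following a priori estimate.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property, in each of the cases (B) and (H). Let $K\ge2$ and $A\ge0$, and let $u$ be a solution to (\ref{lin}) such that, for $t<T$,
$$\|u\|\le1,\qquad |b|\le K|\nabla u|+A,\qquad \|g\|\le e^{-C\gamma(K)}|\nabla u|^2+A^2.$$
Then
\begin{equation}\label{bound}
|\nabla u(t,x)|\le e^{C\gamma(K)}\big(A+(T-t)^{-1/2}\big),\qquad t<T,\ x\in\R^d.
\end{equation}
\end{theorem}

\begin{remark}
The typical instance of (B) is $E=\ell^\infty_n$: any number of functions $u^i$, each bounded by one, are transported by a common drift of size $K\max_i|\nabla u^i|$. Here the usual energy estimate fails for general martingales. If the coordinates of a martingale in $[-1,1]^n$ run from $0$ to $\pm1$ one after another, then $\Ex\int\max_i|Z^i|^2dt=n$.
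\end{remark}

The two rates in Theorem \ref{main} cannot be improved, apart from logarithms.

\begin{theorem}\label{sharp}
Let $p=4$ in case (B) and $p=2$ in case (H). For every sufficiently large $K$ there are $d$, $E$, $T$, $A$, $b$ and a solution to (\ref{lin}) with $g=0$, $\|u\|\le1$ and $|b|\le K|\nabla u|+A$, such that at some point
$$|\nabla u(t,x)|\ge\exp\big(cK^p/\log^5K\big)\big(A+(T-t)^{-1/2}\big).$$
One can take $E=\ell^\infty_n$ with $n=n(K)$ in case (B), and $E=\R^2$ in case (H).
\end{theorem}

For the nonlinear equations we assume the following.

\begin{condition}\label{cond}
The functions $f$ and $h$, with values in $\R^d$ and $E$, are Borel. They are $C_1$-Lipschitz in $(y,z)$ for the norm $\|y\|+|z|$, and are bounded by $C_1$ at $(y,z)=(0,0)$. In case (B), moreover, $\|h(t,x,y,z)\|\le C_1(1+\|y\|)$. The function $\phi$ is Lipschitz, $\|\phi\|\le M$, and $|\nabla P_s\phi|\le C_2$ for all $s>0$.
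\end{condition}

Thus $C_2$ bounds the Lipschitz constant of $\phi$ in case (B), and the Hilbert--Schmidt norm of $\nabla\phi$ in case (H). Stochastic equations in $E$ are understood after applying an arbitrary $\ell\in E^*$.

\begin{theorem}\label{exist}
Under Condition \ref{cond}, equation (\ref{PDE}) has a unique solution, and
$$\|u\|+|\nabla u|\le C_4(C_1,C_2,M,T),\qquad |\nabla u(t,x)|\le C_5(C_1,M,T)(T-t)^{-1/2},$$
with constants independent of $d$ and $E$. FBSDE (\ref{FBSDE}) has a strong solution with $(Y_t,Z_t)=(u,\nabla u)(t,X_t)$, and $(u,\nabla u)(t,W_t)$ is a strong solution to (\ref{BSDE}).
\end{theorem}

In particular, under Condition \ref{cond} the number of intervals in the construction of \cite{LLQ} does not depend on $n$ or $d$.

The proof of Theorem \ref{main} has two main ingredients. The first is a Caccioppoli inequality valid in every Banach space. At each instant the operator norm of $Z$ involves only one direction of the noise. We resample that direction and apply Girsanov's transformation twice. This bounds $\Ex\int\|Z\|^2dt$ over an interval of length $s$ by the part of the drift which oscillates in time at frequency about $1/s$. The second ingredient is that different frequencies are almost orthogonal. The same energy of $Z$ must therefore be paid for by the drift at every scale separately, whereas $|b|\le K\|Z\|$ can pay for only about $K^2$ scales.

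Several tools are borrowed. Girsanov's theorem is combined with Jensen's inequality as in Bou\'e and Dupuis \cite{BD} and Lehec \cite{L}. Bounding an adaptively chosen correlation by an entropy is an idea familiar from Russo and Zou \cite{RZ}. We also use Widman's hole filling \cite{Wid} and a standard rescaling at an almost maximal point, as in \cite{PQS}.

Section 2 proves Theorem \ref{main}. Section 3 proves Theorem \ref{exist} and extends it to infinitely many Brownian motions in case (H). Section 4 constructs the examples of Theorem \ref{sharp}.

\section{Energy estimates and the gradient bound}

\subsection{Linear equations and density representation}

For bounded Borel $\psi:\R^d\to E$ and $\nu\in\R^d$ we have
$$\nabla P_s\psi(x)\nu=s^{-1}\Ex[\psi(x+B_s)\langle B_s,\nu\rangle].$$
Hence, using Bessel's inequality in case (H),
\begin{equation}\label{heat}
|\nabla P_s\psi|\le s^{-1/2}\sup\|\psi\|.
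\end{equation}
For a unit vector $\nu$, reflecting $B_s$ in $\nu^\perp$ preserves its law, changes the sign of $\langle B_s,\nu\rangle$, and moves $B_s$ by $2|\langle B_s,\nu\rangle|$. Averaging the formula with its reflection shows that
\begin{equation}\label{mirror}
\|\psi(x)-\psi(y)\|\le\epsilon+\Gamma|x-y|\ \text{ for all }x,y
\quad\Longrightarrow\quad\|\nabla P_s\psi\|\le\frac{\epsilon}{2\sqrt s}+\Gamma.
\end{equation}
For bounded Borel $b$, the equation $dX_r=b(r,X_r)dr+dB_r$ has a unique strong solution from every starting point \cite{V}. We write $b_r=b(r,X_r)$ and $Z_r=\nabla u(r,X_r)$.

\begin{lemma}\label{linear}
Let $b,g$ be bounded Borel with $|b|\le\beta$, $\beta>0$, and let $\phi$ be bounded and Lipschitz. Then (\ref{lin}) has a unique solution with $u(T)=\phi$. If $X_t=x$ and $\ell\in E^*$, then
\begin{equation}\label{Ito}
\ell u(r,X_r)=\ell u(t,x)-\int_t^r\ell g(q,X_q)dq+\int_t^r\ell Z_qdB_q.
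\end{equation}
In particular $u(t,x)=\Ex[u(r,X_r)+\int_t^rg(q,X_q)dq]$. If $\phi=0$, then
\begin{equation}\label{pert}
|\nabla u|\le(8\beta T+4\sqrt T)\sup\|g\|.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{heat}), the right side of (\ref{Duh}) is a contraction for the norm $\sup\|u\|+\sup|\nabla u|$ on intervals whose length depends only on $\beta$. This gives existence and uniqueness.

Under an equivalent measure $X$ is a Brownian motion. For bounded scalar $\psi$, the martingale $P_{q-r}\psi(X_r)$, $r\le q$, then has density representation $\nabla P_{q-r}\psi(X_r)$. By (\ref{Duh}) and the stochastic Fubini theorem,
$$d\,\ell u(r,X_r)=-\ell\big(Z_rb_r+g(r,X_r)\big)dr+\ell Z_rdX_r.$$
This identity is unaffected by the change of measure, as in \cite[Section 2.1]{LLQ}, and it is (\ref{Ito}).

If $\phi=0$, then $\|u\|\le T\sup\|g\|$. Put $N=\sup|\nabla u|$ and apply (\ref{Duh}) with $r=(t+(4\beta)^{-2})\wedge T$. By (\ref{heat}), $N\le(4\beta T+2\sqrt T)\sup\|g\|+N/2$.
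\end{proof}

\subsection{A Caccioppoli inequality by Girsanov's transformation}

For bounded measurable $\varphi:[t,\tau]\to\R^d$ put
$$\theta_r=\int_t^r\frac{\varphi_q}{\tau-q}\,dq,\qquad Q_{[t,\tau]}(\varphi)=\int_t^\tau|\theta_r|^2dr.$$
The function $\theta$ spreads each displacement $\varphi_qdq$ evenly over the remaining time. It depends only on the past of $\varphi$, it has at most a logarithmic singularity at $\tau$, and
\begin{equation}\label{same}
\int_t^\tau\theta_rdr=\int_t^\tau\varphi_rdr.
\end{equation}
The next lemma assumes no relation between $b$ and $u$.

\begin{lemma}\label{cacc}
Let $u$ solve (\ref{lin}) with $g=0$ and $\|u\|\le1$. Let $X$ start at or before time $t$, let $t<\tau\le T$, and let $t'$ be the midpoint of $[t,\tau]$. For every bounded $\F_t$-measurable vector $\mu$,
$$\Ex\int_t^{t'}\|Z_r\|^2dr\le6+3\,\Ex\,Q_{[t,\tau]}(b_\cdot-\mu).$$
\end{lemma}

\begin{proof}
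Choose a norming sequence $\ell_i$ in the unit ball of $E^*$, so that $\|Z\|=\sup_i|\ell_iZ|$. By monotone convergence it suffices to treat $u=(u^1,\dots,u^n)$ with $|u^i|\le1$ and $\|Z_r\|=\max_i|Z^i_r|$. Let $i(r)$ be the first maximizing index. Let $\nu_r$ be the unit vector in the direction of $Z_r^{i(r)}$, or a fixed unit vector if $Z_r=0$. Put $s=t'-t=\tau-t'$.

Add to the filtration an independent scalar Brownian motion $U'$. On $[t,t']$ define $U$ and $V$, starting from zero, by
$$dU_r=\langle\nu_r,dB_r\rangle,\qquad dV_r=dB_r-\nu_rdU_r+\nu_rdU'_r.$$
By L\'evy's characterization, $(U,V)$ is a $(1+d)$-dimensional Brownian motion. Let $\mathcal V=\F_t\vee\sigma(V_r:t\le r\le t')$. The increments of $U$ after $r$, the increments of $V$ after $r$, and $\F_r$ are mutually independent. So $U$ remains a Brownian motion in the filtration $\F_r\vee\mathcal V$. Set
$$\Xi^i=\int_t^{t'}\|Z_r\|1_{\{i(r)=i\}}dU_r,\qquad\Sigma=\int_t^{t'}\|Z_r\|^2dr.$$
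For $a\in[-1,1]^n$, the stochastic integral $\langle a,\Xi\rangle$ has quadratic variation at most $\Sigma$. Hence
\begin{equation}\label{exp1}
\Ex\big[e^{\langle a,\Xi\rangle-\Sigma/2}\,\big|\,\mathcal V\big]\le1.
\end{equation}
On the other hand, (\ref{Ito}) and It\^o's isometry give
\begin{equation}\label{corr}
\Ex\langle u(\tau,X_\tau),\Xi\rangle=\Ex\int_t^{t'}\|Z_r\|\langle Z_r^{i(r)},\nu_r\rangle dr=\Ex\Sigma.
\end{equation}

Let $\theta$ correspond to $\varphi=b_\cdot-\mu$, and put
$$D=B_{t'}-B_t-V_{t'},\quad \zeta=X_t+2s\mu+V_{t'},\quad
\vartheta_r=\theta_r+\frac1s\Big(D+\int_t^{t'}\theta_qdq\Big).$$
Then $\zeta$ is $\mathcal V$-measurable. Since $D=\int_t^{t'}\nu_r\,d(U-U')_r$, we have $\Ex|D|^2=2s$, whatever the dimension. By (\ref{same}),
\begin{equation}\label{shift}
X_\tau=\zeta+B_\tau-B_{t'}+\int_{t'}^\tau\vartheta_rdr,\qquad
\int_{t'}^\tau|\vartheta_r|^2dr\le\frac{3|D|^2}s+3Q_{[t,\tau]}(b_\cdot-\mu).
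\end{equation}
The last term is bounded by a constant and $D$ is $\F_{t'}$-measurable. Therefore
$$\mathcal D=\exp\Big(-\int_{t'}^\tau\langle\vartheta_r,dB_r\rangle-\frac12\int_{t'}^\tau|\vartheta_r|^2dr\Big)$$
has conditional mean one given $\F_{t'}$. Under the measure with density $\mathcal D$, the conditional law of $X_\tau$ given $\F_{t'}$ has the Gaussian density $p_s(\cdot-\zeta)$, where $p_s$ is the heat kernel. By (\ref{exp1}),
$$\Ex\big[\mathcal D\,e^{\langle u(\tau,X_\tau),\Xi\rangle-\Sigma/2}\big]
=\int_{\R^d}\Ex\big[p_s(y-\zeta)e^{\langle u(\tau,y),\Xi\rangle-\Sigma/2}\big]dy\le1.$$
Jensen's inequality and (\ref{corr}) now give $\frac12\Ex\Sigma\le\frac12\Ex\int_{t'}^\tau|\vartheta_r|^2dr$, and (\ref{shift}) completes the proof.
\end{proof}

\subsection{Square functions and the energy of the drift}

Write $\bar\varphi_s(t)=s^{-1}\int_{t-s}^t\varphi_qdq$.

\begin{lemma}\label{square}
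There is an absolute constant $C_0$ such that, for bounded measurable $\varphi:\R\to\R^d$ with compact support,
\begin{align}
\int_0^\infty\frac1s\int_\R Q_{[t,t+2s]}\big(\varphi-\bar\varphi_s(t)\big)\,dt\,\frac{ds}s&\le C_0\int_\R|\varphi_q|^2dq,\label{LP1}\\
\int_0^\infty Q_{[0,\tau]}(\varphi)\frac{d\tau}\tau&\le C_0\int_\R|\varphi_q|^2dq.\label{LP2}
\end{align}
\end{lemma}

\begin{proof}
By Fubini's theorem,
\begin{equation}\label{Qform}
Q_{[t,\tau]}(\varphi)=\int_t^\tau\!\!\int_t^\tau\frac{\langle\varphi_q,\varphi_{q'}\rangle}{\tau-q\wedge q'}dq\,dq'
=(\tau-t)|\bar\varphi_{\tau-t}(\tau)|^2+\int_0^{\tau-t}|\bar\varphi_w(\tau)|^2dw.
\end{equation}
Let $a(\omega)=(1-e^{-i\omega})/(i\omega)$. By the last expression and Plancherel's theorem,
$$\frac1s\int_\R Q_{[t,t+2s]}\big(\varphi-\bar\varphi_s(t)\big)dt=\int_\R\Psi(s\omega)|\hat\varphi(\omega)|^2d\omega,$$
where
$$\Psi(\omega)=2|a(2\omega)-e^{-2i\omega}a(\omega)|^2+\int_0^2|a(w\omega)-e^{-2i\omega}a(\omega)|^2dw.$$
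Since $|a(\omega)-1|\le|\omega|$ and $|a(\omega)|\le1\wedge(2/|\omega|)$, we have $\Psi(\omega)\le C(\omega^2\wedge|\omega|^{-1})$. Thus $\int_0^\infty\Psi(s\omega)ds/s\le C$, which proves (\ref{LP1}).

By the first expression in (\ref{Qform}), the left side of (\ref{LP2}) is the quadratic form on $(0,\infty)$ with kernel
$$k(q,q')=\frac1{q\wedge q'}\log\frac{q\vee q'}{|q-q'|}.$$
This kernel is positive, symmetric and homogeneous of degree $-1$, and $\int_0^\infty k(1,q)q^{-1/2}dq<\infty$. Schur's test with the weight $q^{-1/2}$ proves (\ref{LP2}).
\end{proof}

In the next two lemmas $u$ is a solution to (\ref{lin}) with
\begin{equation}\label{hom}
T=2,\qquad g=0,\qquad\|u\|\le1,\qquad|b|\le K(1+|\nabla u|),\qquad K\ge2.
\end{equation}
For $X$ started at $(t,x)$ put $\mathcal Q_{t,x}(\tau)=\Ex\,Q_{[t,t+\tau]}(b_\cdot)$.

\begin{lemma}\label{energy}
Assume (\ref{hom}). There is $a_0=a_0(K)\le\frac12$, with $a_0\ge e^{-CK^4}$ in case (B) and $a_0=\frac12$ in case (H), such that
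$$\int_0^{a_0}\mathcal Q_{t,x}(\tau)\frac{d\tau}\tau\le CK^2,\qquad 0\le t\le1,\ x\in\R^d.$$
\end{lemma}

\begin{proof}
Shift time so that $X$ starts at time zero, and drop the subscripts. For $a\le1$ put
$$\mathcal N(a)=\Ex\int_0^a|Z_r|^2dr,\qquad\mathcal H(a)=\Ex\int_0^a|b_r|^2dr,\qquad G(a)=\int_0^a\mathcal Q(\tau)\frac{d\tau}\tau.$$
By (\ref{hom}) and (\ref{LP2}),
\begin{equation}\label{NHG}
\mathcal H(a)\le2K^2(1+\mathcal N(a)),\qquad G(a)\le C_0\mathcal H(a).
\end{equation}
In case (H), It\^o's isometry gives $\mathcal N(1)\le1$, and the lemma follows. Consider case (B).

\emph{Step 1: averaging over scales.} Let $0<a<a'\le1$ and $0<s\le s_1=(a'-a)/2$, and put $\varphi=b_\cdot1_{[0,a']}$. For $-s<t\le a$ we claim that
$$\Ex\int_{t\vee0}^{t+s}|Z_r|^2dr\le6+3\,\Ex\,Q_{[t,t+2s]}\big(\varphi-\bar\varphi_s(t)\big).$$
For $t\ge0$ this is Lemma \ref{cacc} with $\mu=\bar\varphi_s(t)$, which is $\F_t$-measurable. For $t<0$ apply the lemma with $\mu=0$ on $[0,t+2s]$, whose first half contains $[0,t+s]$, and recall that $\varphi$ vanishes at negative times.

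Integrate the claim in $t$ and divide by $s$. This gives
$$\mathcal N(a)\le\frac6s+\frac3s\,\Ex\int_\R Q_{[t,t+2s]}\big(\varphi-\bar\varphi_s(t)\big)dt.$$
The left side does not depend on $s$. Average over $s\in[e^{-L}s_1,s_1]$ with respect to $ds/(Ls)$. By (\ref{LP1}),
$$\mathcal N(a)\le\frac{12e^L}{a'-a}+\frac{3C_0}L\mathcal H(a').$$
With $L=24C_0K^2$, (\ref{NHG}) yields
$$\mathcal H(a)\le\frac{26K^2e^L}{a'-a}+\frac14\mathcal H(a').$$
Iterate along $a=1-2^{-j}$, $j\ge1$. Since $b$ is bounded, the remainder tends to zero. Hence $\mathcal H(\frac12)\le208K^2e^L$, and $G(\frac12)\le e^{CK^2}$.

\emph{Step 2: hole filling.} Let $a\le\frac18$ and $2a\le\tau\le4a$. By (\ref{NHG}) and Lemma \ref{cacc} on $[0,\tau]$ with $\mu=0$,
$$G(a)\le C_0\mathcal H(\tau/2)\le CK^2(1+\mathcal Q(\tau)).$$
Integrating against $d\tau/\tau$ gives $G(a)\le\Lambda(1+G(4a)-G(a))$ with $\Lambda=CK^2$. Equivalently,
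$$G(a)-\Lambda\le\frac\Lambda{1+\Lambda}\big(G(4a)-\Lambda\big).$$
By Step 1, after $j=\lceil(1+\Lambda)CK^2\rceil$ iterations we have $G(4^{-j}/2)\le\Lambda+1$. Take $a_0=4^{-j}/2$.
\end{proof}

\subsection{From oscillation to gradient}

\begin{lemma}\label{osc}
Assume (\ref{hom}). There are numbers $1\le\Gamma_k\le2a_0^{-1/2}e^{CkK^2}$, depending only on $k$ and $K$, such that
$$\|u(0,x)-u(0,y)\|\le2^{1-k}+\Gamma_k|x-y|,\qquad k\ge0,\ x,y\in\R^d.$$
\end{lemma}

\begin{proof}
We show by induction that the $k$th inequality holds at all times $t\le4^{-k}$, with $\Gamma_0=2a_0^{-1/2}$ and $\Gamma_k$ increasing. The case $k=0$ is trivial. Assume it for $k$, and put $\epsilon=2^{1-k}$ and $\tau_k=(\epsilon/\Gamma_k)^2\le4^{-k}a_0$.

Fix $t\le4^{-k-1}$, points $x,y$, and $\ell\in E^*$ of norm one. By Lemma \ref{energy}, with $L=CK^2$ there is $\tau\in[e^{-L}\tau_k,\tau_k]$ such that
$$\mathcal Q_{t,x}(\tau)+\mathcal Q_{t,y}(\tau)\le\tfrac1{36}.$$
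Since $t+\tau\le4^{-k}$, the induction hypothesis applies to $v=\ell u(t+\tau,\cdot)$. Write $v=v_1+v_2$, where
$$v_1(x')=\inf_{y'}\{v(y')+\Gamma_k|x'-y'|\}+\epsilon/2.$$
Then $v_1$ is $\Gamma_k$-Lipschitz and $|v_2|\le\epsilon/2$.

Let $X$ start at $(t,x)$ and write $\mathcal Q=\mathcal Q_{t,x}(\tau)$. By (\ref{same}),
$$X_{t+\tau}=x+B_{t+\tau}-B_t+\int_t^{t+\tau}\theta_rdr,\qquad\Ex\int_t^{t+\tau}|\theta_r|^2dr=\mathcal Q.$$
Hence $|\Ex v_1(X_{t+\tau})-P_\tau v_1(x)|\le\Gamma_k\sqrt{\tau\mathcal Q}\le\epsilon\sqrt{\mathcal Q}$. The entropy of $\Pb$ relative to the Girsanov measure which removes $\theta$ is $\mathcal Q/2$. So Pinsker's inequality gives $|\Ex v_2(X_{t+\tau})-P_\tau v_2(x)|\le\frac\epsilon2\sqrt{\mathcal Q}$. Together,
$$|\ell u(t,x)-P_\tau v(x)|\le\epsilon/4,$$
and the same holds at $y$. Finally, $P_\tau v$ has Lipschitz constant at most $\Gamma_k+\epsilon/\sqrt\tau\le(1+e^{L/2})\Gamma_k$. Take this last number as $\Gamma_{k+1}$.
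\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\varepsilon$ for the coefficient of $|\nabla u|^2$ in the bound on $g$, and $N(t)=\sup_x|\nabla u(t,x)|$. Fix $t_0<T$ and put $t_1=T\wedge(t_0+A^{-2})$. It suffices to bound
$$\Theta=\sup_{t_0\le t<t_1}\sqrt{t_1-t}\,N(t)<\infty$$
by $e^{C\gamma(K)}$. Assume $\Theta\ge2$, and choose $t_*\in[t_0,t_1)$ with $\sqrt{t_1-t_*}\,N(t_*)\ge\Theta/2$. Then $N\le3N(t_*)$ on the first half of $[t_*,t_1]$. Replace $u$ by $u(t_*+t/N(t_*)^2,x/N(t_*))$. The rescaled solution has $N(0)=1$, and on $[0,\Theta^2/8]$
$$|\nabla u|\le3,\qquad|b|\le K|\nabla u|+2/\Theta\le4K,\qquad\|g\|\le\eta:=9\varepsilon+4/\Theta^2.$$

Put $\delta=1/(400K)$ and $\sqrt s=\delta/(26K)$. Let $k$ be the least integer with $2^{1-k}\le\delta\sqrt s$, and put $S=(\Gamma_k/\delta)^2$. Since $k\le C\log K$, we have $S\le e^{C\gamma(K)}$ in both cases. If $\Theta$ and $1/\varepsilon$ are at least $e^{C'\gamma(K)}$, with $C'$ a large absolute constant, then
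\begin{equation}\label{large}
\Theta^2/8\ge17+2S,\qquad\eta\big(64KS+4\sqrt{2S}\big)\le\tfrac12S^{-1/2}.
\end{equation}
These inequalities imply $2/\Theta\le S^{-1/2}\le\delta$ and $\eta\le0.01$. We show that (\ref{large}) is impossible.

Fix $t\in[0,16]$. On $[t+s,t+s+2S]$ let $v$ solve (\ref{lin}) with the same drift and the same terminal value as $u$, but with zero source. By Lemma \ref{linear} and (\ref{large}), $\|v\|\le1$ and $|\nabla(u-v)|\le\frac12S^{-1/2}$. Therefore $|b|\le K(S^{-1/2}+|\nabla v|)$ on this interval, which is (\ref{hom}) after rescaling. Lemma \ref{osc} applied to $v$ gives
$$\|u(t+s,x)-u(t+s,y)\|\le\delta\sqrt s+\tfrac32\delta|x-y|.$$
By (\ref{mirror}), $\|\nabla P_su(t+s)\|\le2\delta$. Since $\|\nabla u\,b+g\|\le13K$, (\ref{Duh}) and (\ref{heat}) yield the operator norm bound
$$\|\nabla u(t,\cdot)\|\le2\delta+26K\sqrt s=3\delta.$$
It follows that $\|\nabla u\,b+g\|\le12K\delta+\eta\le0.04$ on $[0,16]$. Applying (\ref{Duh}) and (\ref{heat}) on this interval, we obtain $1=N(0)\le\frac14+8\cdot0.04$, a contradiction.
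\end{proof}

\section{Global solutions to FBSDEs and quadratic BSDE systems}

\begin{proof}[Proof of Theorem \ref{exist}]
The function $zf+h$ is bounded and Lipschitz on bounded sets of $(y,z)$, with constants independent of $d$ and $E$. By (\ref{heat}), the Duhamel map for (\ref{PDE}) is therefore a contraction of the set $\{\|u\|\le M+1,\ |\nabla u|\le C_2+1\}$ over $[T-\delta,T]$, for some $\delta=\delta(C_1,C_2,M)>0$. The same estimate on successive short intervals gives uniqueness.

Suppose that $u$ is a solution on $[t_0,T]$. It solves (\ref{lin}) with $b=f(t,x,u,\nabla u)$ and $g=h(t,x,u,\nabla u)$. We claim that $\|u\|\le M'$ for some $M'=M'(C_1,M,T)\ge1$. In case (B) this follows from Lemma \ref{linear} and Gronwall's inequality. In case (H), apply It\^o's formula to $\|u(r,X_r)\|^2$, then use
$$2\langle y,h\rangle\le|z|^2+C(1+C_1^2)(1+\|y\|^2)$$
and Gronwall's inequality.

Now $u/M'$ satisfies the hypotheses of Theorem \ref{main} with $K=2\vee C_1M'$ and, by Young's inequality, some $A=A(C_1,M')$. This gives the bound with $C_5$. Combined with the bound on $[T-\delta,T]$, it gives the bound with $C_4$. Neither constant depends on $t_0$, so the local construction can be repeated with a fixed step until time zero is reached.

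Since $b$ is bounded, $dX_t=b(t,X_t)dt+dB_t$ has a strong solution, and (\ref{Ito}) is the backward equation in (\ref{FBSDE}). Applying (\ref{Ito}) with zero drift and source $\nabla u\,b+g$ gives (\ref{BSDE}).
\end{proof}

\begin{remark}
Let $E$ be the closed span of the Dirac masses in the dual of the bounded Lipschitz functions on $\R^d$, and take $\phi(x)=\delta_x$ and $h=0$. Then $Y_t$ is the conditional law of $X_T$ given $\F_t$. Theorem \ref{exist} thus constructs diffusions whose drift is a Lipschitz function of their own conditional terminal law and of its volatility.
\end{remark}

The uniformity in $d$ allows infinitely many sources of noise.

\begin{corollary}
Let $E$ be a separable Hilbert space, and let the filtration be generated by a sequence $W=(W^i)_{i\ge1}$ of independent Brownian motions. Let $f(t,y,z)$ and $h(t,y,z)$ satisfy Condition \ref{cond} in case (H), with $\ell^2$ in place of $\R^d$. Let $\xi$ be a bounded function of $W_T$ such that
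$$\Ex[\xi\,|\,W^1_T,\dots,W^d_T]=\phi_d(W^1_T,\dots,W^d_T),$$
where all the $\phi_d$ satisfy Condition \ref{cond} with the same $M$ and $C_2$. Then (\ref{BSDE}) with $Y_T=\xi$ has exactly one solution for which $Y$ and $Z$ are bounded.
\end{corollary}

\begin{proof}
Apply Theorem \ref{exist} to $\phi_d$ and the first $d$ components of $f$, and extend $Z^d$ by zero. The pairs $(Y^d,Z^d)$ solve the infinite-dimensional equation, are bounded by $C_4$, and have terminal values converging to $\xi$ in $L^2$. The driver is Lipschitz on bounded sets. So It\^o's formula and Gronwall's inequality give, for two solutions with a common bound,
$$\sup_t\Ex\|Y_t-Y_t'\|^2+\Ex\int_0^T|Z_t-Z_t'|^2dt\le C_6\,\Ex\|Y_T-Y_T'\|^2,$$
where $C_6$ depends only on that bound, $C_1$ and $T$. This proves both convergence to a solution and uniqueness.
\end{proof}

\section{Optimality of the exponents}

In both examples the drift protects a record of small-scale noise until the terminal time. This makes $\nabla u$ large, which in turn permits the drift. We take $\sgn0=1$ and break ties by any Borel rule.

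\subsection{The exponent four in $\ell^\infty_n$}

\emph{A memory cell.} Let $T=1$ and let $R$ be large. Fix $0<2\delta\le\tau\le\frac14$ and $\alpha\in\{0,\pi/2\}$. Put $\rho_k=2^k\sqrt\delta$ and $s_k=\rho_k^2/R^2$. Starting at time $\tau$, mark off consecutive stages of lengths $s_1,\dots,s_L$, as many as fit before time one. The time left over is less than $4s_L$. The cell uses coordinates $x_0,\dots,x_L$. Put
$$\sigma_0=\sgn\sin(x_0/\rho_0+\alpha),\qquad\sigma_k=\sgn\sin(x_k/\rho_k)\quad(k\ge1).$$
During stage $k$ the drift pushes $x_k$, at speed $\pi\rho_k/s_k$, towards the nearest point of $\rho_k(\sigma_{k-1}\pi/2+2\pi\mathbb Z)$. There is no other drift; in particular $x_0$ is never pushed. Since $t-\tau+2\delta\le R^2s_k$ in stage $k$, the drift of the cell satisfies
\begin{equation}\label{celldrift}
|b(t,x)|^2\le\frac{\pi^2R^4}{t-\tau+2\delta}\ \text{ for }t\ge\tau,\qquad b(t,x)=0\ \text{ for }t<\tau.
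\end{equation}
Let $u^\alpha$ solve (\ref{lin}) with $g=0$ and terminal value $(-1)\vee(2\sin(x_L/\rho_L))\wedge1$.

Suppose that $\sigma_{k-1}$ stays constant during stage $k$. The distance from $x_k$ to its target lattice starts at most at $\pi\rho_k$. By Tanaka's formula, while this distance is positive it is a Brownian motion with drift $-\pi\rho_k/s_k$, minus an increasing process. At the end of the stage it is therefore at most the oscillation of that Brownian motion over the stage. Outside an event of probability $Ce^{-cR^2}$, this oscillation is at most $\rho_k/4$, and $x_k$ moves by at most $\rho_k/4$ during the next stage, or during the time left over if $k=L$. The sign $\sigma_{k-1}$ has then been copied to $\sigma_k$, with $|\sin(x_k/\rho_k)|>\frac12$. Hence, for every $x$,
$$|u^\alpha(\tau,x)-\sigma_0(x)|\le2\Pb(\sigma_0\text{ changes in stage }1\,|\,X_\tau=x)+CLe^{-cR^2}.$$
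The probability on the right is at most $Ce^{-cR}$, unless $x_0$ is within $\sqrt{\delta/R}$ of a jump of $\sigma_0$.

Now let $r=(\tau-t)/\delta\in[1,2]$, so that $u^\alpha(t)=P_{r\delta}u^\alpha(\tau)$. By the last estimate and the Cauchy--Schwarz inequality, $\sqrt\delta\,\partial_{x_0}(u^\alpha(t)-P_{r\delta}\sigma_0)$ tends to zero uniformly as $R\to\infty$ and $Le^{-cR^2}\to0$. Moreover,
$$\sqrt\delta\,\partial_{x_0}P_{r\delta}\sigma_0=\frac4\pi\sum_{j=1,3,5,\dots}e^{-j^2r/2}\cos\big(j(x_0/\rho_0+\alpha)\big).$$
For one of the two values of $\alpha$ this has modulus at least $\frac4{\pi e}(2^{-1/2}-0.02)>0.3$. Thus, for large $R$ and small $Le^{-cR^2}$, the pair of cells with parameters $(\tau,\delta)$ satisfies
\begin{equation}\label{supply}
\max_\alpha|\partial_{x_0}u^\alpha(t,x)|\ge\frac1{4\sqrt\delta}\qquad\text{for all }x\text{ and }t\in[\tau-2\delta,\tau-\delta].
\end{equation}

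\emph{Many cells.} Let $\kappa$ be a large integer and $m=\kappa2^\kappa$. Put
$$t_i=\tfrac18(i/m)^\kappa,\qquad\delta_i=t_{i+1}-t_i,\qquad\tau_i=t_i+2\delta_i.$$
For each $\kappa\le i<m$ take a pair of cells with parameters $(\tau_i,\delta_i)$. All cells share $x_0$ and have no other coordinate in common. Since $\delta_i\ge t_\kappa=2^{-\kappa^2}/8$, we may take $R^2=C\log\kappa$; then $L\le C\kappa^2$ and (\ref{supply}) holds for every pair. Let $b$ be the sum of the drifts, and let $u$, with values in $\ell_n^\infty$, list the solutions of all the cells. Then $u$ solves (\ref{lin}) with $g=0$, and $\|u\|\le1$.

For $\kappa\le j<i<m$ we have
$$\frac{t_i}{t_i-t_j}\le\frac1{1-e^{-\kappa(i-j)/i}}\le1+\frac i{\kappa(i-j)},\qquad\delta_i\le\frac{2\kappa t_i}i.$$
As $1+\log m\le2\kappa$, it follows that $\sum_{\kappa\le j<i}(t_i-t_j)^{-1}\le6\kappa/\delta_i$. The drifts of different cells are orthogonal, so on $[t_i,t_{i+1}]$ we get from (\ref{celldrift}) and (\ref{supply})
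$$|b|^2\le\frac{12\pi^2R^4\kappa}{\delta_i}\le192\pi^2R^4\kappa\,\|\nabla u\|^2.$$
Before $t_\kappa$ the drift vanishes. After $t_m$ it is at most $A=4\pi R^2m$, because $\delta_{m-1}\ge1/(8m)$. Thus $|b|\le44R^2\sqrt\kappa\,\|\nabla u\|+A$ everywhere, with $\log A\le C\kappa$. On the other hand, (\ref{supply}) gives $\|\nabla u(t_\kappa,x)\|\ge2^{\kappa^2/2-1}$.

Given $K$, choose the largest $\kappa$ with $44R^2\sqrt\kappa\le K$. Then $\kappa\ge cK^2/\log^2K$, which proves Theorem \ref{sharp} in case (B).

\subsection{The exponent two for a system of two equations}

Here $E=\mathbb C$, and the drift stores only the position of a random walk on a circle.

\emph{The reference drift.} Let $J$ be a large integer, and put $\epsilon=2\pi/J$, $m=\lfloor\epsilon^{-2}\rfloor$, $R^2=24\log J$ and $p_0=J^{-8}$. For $1\le k\le m$, stage $k$ is the interval $[t_k,t_{k+1})$ of length $s_k=R^{2k}$, with $t_1=0$ and $T=t_{m+1}$. Put
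$$\rho_k=R\sqrt{s_k}=\sqrt{s_{k+1}}=R^{k+1},\qquad D_k=10\rho_{k+1}/s_k=10R^{2-k}.$$
The coordinates of level $k$, for $1\le k\le m+1$, are $w_k$ and $x_{k,j}$, $j\in\mathbb Z/J\mathbb Z$. Let $j_k$ be the index maximizing $x_{k,j}$, and let $\sigma_k=\sgn w_k$. In stage $k$ the reference drift $b^0$ pushes $x_{k+1,\,j_k+\sigma_k}$ upwards and $w_{k+1}$ away from zero, each at speed $D_k$. Below, $X$ always has drift $b^0$.

Call a point \emph{$k$-good} if $x_{k,j_k}$ exceeds every other $x_{k,j}$ by at least $3\rho_k$, if $|w_k|\ge3\rho_k$, and if all coordinates of higher levels have modulus at most $\rho_k$. Let $\mathcal A_k$ be the event that each coordinate of $B$, and the Brownian motion in Tanaka's formula for $|w_{k+1}|$, stays within $\rho_k$ of its value at $t_k$ throughout stage $k$. Since $d\le J^3$, we have $\Pb(\mathcal A_k^c)\le p_0$. If $X_{t_k}$ is $k$-good, then on $\mathcal A_k$ the values $j_k$ and $\sigma_k$ stay constant during the stage, and $X_{t_{k+1}}$ is $(k+1)$-good with $j_{k+1}=j_k+\sigma_k$.

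The coordinates $w_l$ of $X$ are independent one-dimensional diffusions. For $t\le t_l$ put
$$\chi_l(t,w)=\Ex\big[e^{i\epsilon\sgn w_l(t_l)}\,\big|\,w_l(t)=w\big],\qquad
v_k=e^{i\epsilon(j_k+\sigma_k)}\prod_{l>k}\chi_l(t_k,w_l).$$
Note that $|\chi_l|\ge\cos\epsilon$ and $\cos^m\epsilon\ge\frac12$.

\emph{The solution.} Let $\phi$ be Lipschitz, with $|\phi|\le1$ and $\phi=v_{m+1}$ at the $(m+1)$-good points. Put $\lambda_k=c_1\epsilon/(R^2\rho_k)$, with a small absolute constant $c_1$ to be chosen. By Theorem \ref{exist} there is a solution to (\ref{lin}) with $g=0$, $u(T)=\phi$ and
$$b=b^0\min(1,|\nabla u|/\lambda_k)\ \text{ in stage }k\le m-2,\qquad b=b^0\ \text{ in the last two stages}.$$
It satisfies $|u|\le1$ and
\begin{equation}\label{KA}
|b|\le CR^5\epsilon^{-1}|\nabla u|+A,\qquad A=\sqrt2D_{m-1}.
\end{equation}
The same $u$ solves (\ref{lin}) with drift $b^0$ and source $g^0=\nabla u\,(b-b^0)$. In stage $k$ we have $|g^0|\le\sqrt2D_k\lambda_k$. Moreover $g^0$ vanishes where $|\nabla u|\ge\lambda_k$, and in the last two stages.

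Let $\Delta_k$ be the supremum of $|u(t_k,\cdot)-v_k|$ over the $k$-good points, so that $\Delta_{m+1}=0$. We prove by backward induction that
\begin{equation}\label{ind}
\Delta_k\le\Delta_{k+1}+5\sqrt{p_0}.
\end{equation}
In doing so we may use $\Delta_l\le5m\sqrt{p_0}\le J^{-2}$ for $l>k$. Start $X$ at time $t_k$ from a $k$-good point $x$, and put
$$\Phi_t=e^{i\epsilon(j_k(x)+\sigma_k(x))}\,\Ex\Big[\prod_{l>k}e^{i\epsilon\sgn w_l(t_l)}\,\Big|\,\F_t\Big].$$
Then $\Phi_{t_k}=v_k(x)$, and $\Phi_{t_{k+1}}=v_{k+1}(X_{t_{k+1}})$ on $\mathcal A_k$. By Lemma \ref{linear},
\begin{equation}\label{step}
|u(t_k,x)-v_k(x)|\le\Delta_{k+1}+2p_0+\Ex\int_{t_k}^{t_{k+1}}|g^0(t,X_t)|dt.
\end{equation}
This proves (\ref{ind}) for the last two stages. For $k\le m-2$ we have $\sqrt2D_k\lambda_ks_k\le1$, so it suffices to show that
\begin{equation}\label{fail}
\Pb\big(|\nabla u(t,X_t)|<\lambda_k\big)\le3\sqrt{p_0}\qquad\text{for each $t$ in stage }k.
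\end{equation}

Put $r=t_{k+2}$ and $w=w_{k+3}$. Up to time $r$, the coordinate $w$ is a Brownian motion independent of the others. Differentiating its Gaussian kernel gives
$$\partial_wu(t,X_t)=\Ex\Big[u(r,X_r)\frac{w(r)-w(t)}{r-t}+\int_t^rg^0(q,X_q)\frac{w(q)-w(t)}{q-t}dq\,\Big|\,\F_t\Big].$$
The integral contributes at most $40\sqrt2R^2\lambda_k\le60c_1\epsilon/\rho_k$. On $\mathcal A=\mathcal A_k\cap\mathcal A_{k+1}$ we have $\Phi_r=v_{k+2}(X_r)$, and $X_r$ is $(k+2)$-good. Also $\rho_k^2\le r-t\le2\rho_k^2$. Hence replacing $u(r,X_r)$ by $\Phi_r$ causes an error of at most
$$\big(\Delta_{k+2}+2\Pb(\mathcal A^c|\F_t)^{1/2}\big)/\rho_k.$$
After this replacement, by independence of the $w_l$, the first term has modulus at least $\frac12|\partial_w\chi_{k+3}(t,w(t))|$.

By symmetry, $\chi_{k+3}(t,\cdot)=\cos\epsilon+i\sin\epsilon\,P_{r-t}\psi$, where $\psi(y)$ is $\sgn y$ times the probability that $w$, started from $y$ at time $r$, avoids zero during stage $k+2$. The function $\psi$ is odd and nondecreasing, and $\psi(\rho_k)\ge1-e^{-2D_{k+2}\rho_k}\ge\frac12$. So the measure $d\psi$ gives mass at least one to $[-\rho_k,\rho_k]$. Consequently, for an absolute constant $c_2>0$,
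$$\tfrac12|\partial_w\chi_{k+3}(t,y)|\ge c_2\epsilon/\rho_k\qquad\text{for }|y|\le2\rho_k.$$

Take $c_1=c_2/100$. By Markov's inequality, outside an event of probability $3\sqrt{p_0}$ we have both $|w(t)|\le2\rho_k$ and $\Pb(\mathcal A^c|\F_t)\le\sqrt{p_0}$. For large $J$ we then obtain
$$|\partial_wu(t,X_t)|\ge\big(40c_1\epsilon-3J^{-2}\big)/\rho_k\ge\lambda_k.$$
This proves (\ref{fail}) and completes the induction.

At $t=0$ the event in (\ref{fail}) is deterministic. Hence $|\nabla u(0,x)|\ge\lambda_1=c_1\epsilon R^{-4}$ at every $1$-good point. Since $A+T^{-1/2}\le CR^{3-m}$, for large $J$ we get
$$|\nabla u(0,x)|\ge e^m\big(A+T^{-1/2}\big).$$
Given $K$, choose the largest $J$ for which the coefficient of $|\nabla u|$ in (\ref{KA}) is at most $K$. Then $m\ge cK^2/\log^5K$, which proves Theorem \ref{sharp} in case (H).

\end{document}
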